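# UNDER ANY PRIOR WITH AN EXACT NONPARAMETRIC RATE, EQUAL-TAILED CREDIBLE INTERVALS ALMOST SURELY HAVE LOWER LIMITING COVERAGE ZERO

Claude

*Autonomous unpublished manuscript*

An identifiable model with i.i.d. observations, an arbitrary prior and a real functional $\psi$ are considered. The posterior of $\psi$ is assumed to contract at a nonincreasing rate $s_n$ on average over the prior, and no faster at almost every parameter, where $s_n\ge n^{-r}$ infinitely often for some $r<1/2$. It is shown that, with prior probability 1, the frequentist coverage of the equal-tailed credible interval of every level has lower limit 0. Nothing is assumed about the shape of the posterior. For regularly varying rates the bad sample sizes have positive upper logarithmic density. The proof is a maximum principle for the Markov chain that alternately draws data and a parameter. The result is applied to the value of a function at a point, under classes of non-Gaussian wavelet priors and under the spline prior of Cox (1993) with unknown scale. This includes the failure of pointwise intervals that Cox conjectured. Examples show that an exact rate cannot be replaced by an exact exponent, and that no such theorem holds for credible balls.

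*AMS 2020 subject classifications.* Primary 62G15, 62G20; secondary 62F15, 62C10, 60J05.

*Key words and phrases.* Bayesian inference, credible intervals, frequentist coverage, posterior contraction, reversible Markov chains, smoothing splines.

## 1. Introduction.

This article concerns the sampling behavior of posterior quantiles under an arbitrary prior. Let the data be

$$X_n=(Z_1,\dots,Z_n),\qquad Z_1,Z_2,\dots\ \text{i.i.d. given }\theta,\tag{1.1}$$

where distinct values of $\theta$ give distinct distributions. The parameter has a prior $\Pi$ which does not depend on $n$, and $\psi=\psi(\theta)$ is a real functional, such as the value of a regression function at a point. Write $P_\theta$ for probability given $\theta$ and $P$ for the joint law. Let $I_n$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ posterior quantiles of $\psi$.

The prior average of the coverage $P_\theta[\psi(\theta)\in I_n]$ is at least $1-\alpha$. Doob (1949) showed that every prior gives consistent estimates at almost all of its own parameters, and one may ask whether it gives usable error bars at those parameters as well. Cox (1993) found that it need not. For a Gaussian prior in nonparametric regression, he proved that the coverage of $L_2$ credible balls has lower limit zero with prior probability 1. He conjectured the same for intervals at a point, and asked whether estimating the scale of the prior might remove the effect. His proof rests on a law of the iterated logarithm for the bias. This leaves room to hope that a hierarchical prior, a heavy-tailed prior or a prior with bounded bias would do better.

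We show that for equal-tailed intervals no prior with an exact nonparametric rate does better. Let $\psi_n'$ be a draw from the posterior of $\psi$. Call $s_n>0$ an *exact rate* if

$$\psi_n'-\psi=O_P(s_n)\tag{1.2}$$

and, for $\Pi$-almost every $\theta$,

$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}P_\theta\big[|\psi_n'-\psi|\le cs_n\big]=0.\tag{1.3}$$

These are the usual upper and lower bounds for posterior contraction. The upper bound is needed only on average over the prior, and it holds as soon as some estimator has error $O_P(s_n)$. Suppose that there is a nonincreasing exact rate such that

$$s_n\ge n^{-r}\quad\text{infinitely often, for some }r<1/2.\tag{1.4}$$

Then, for $\Pi$-almost every $\theta$,

$$\liminf_{n\to\infty}P_\theta[\psi(\theta)\in I_n]=0\qquad\text{for every }\alpha\in(0,1).\tag{1.5}$$

[See Theorem 2.2 and Corollary 2.4.] In fact, along one sequence of sample sizes almost all of the posterior lies below the true value, and along another almost all of it lies above. There are versions in which the rate depends on $\theta$, as it does for adaptive priors. There is also a version with no rate hypothesis (Corollary 2.5): at almost every $\theta$, either (1.5) holds or the posterior shows root-$n$ shrinkage over arbitrarily long ranges of sample sizes.

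Four comparisons with earlier work may be useful.

1. The closest results are those of Cox (1993) and Freedman (1999) for balls. Intervals for linear functionals are studied by Knapik, van der Vaart and van Zanten (2011), Sniekers and van der Vaart (2015) and Yang, Bhattacharya and Pati (2017). These authors work with explicit Gaussian posteriors or mixtures of them. Here the posterior need not be Gaussian even in the limit.
2. Positive results have been obtained by using a prior rougher than the truth [Knapik, van der Vaart and van Zanten (2011)], by enlarging the credible set [Szabó, van der Vaart and van Zanten (2015), Rousseau and Szabó (2020), Kleijn (2021)], or by passing to a norm in which the rate is $n^{-1/2}$ [Castillo and Nickl (2013)]. By (1.5), under (1.2)–(1.4) no choice of prior makes the unmodified interval valid at that prior's own parameters.
3. The impossibility theorems of Low (1997), Pfanzagl (2000) and Hirano and Porter (2012) apply to general procedures, but concern uniform or locally uniform validity. Statement (1.5) concerns a fixed $\theta$ and is a property of posterior quantiles. It holds even in cases where uniformly valid confidence intervals of length $O(s_n)$ exist (Theorem 3.2).
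4. Wahba (1983) uses pointwise intervals with an estimated scale and assesses their coverage on average across the curve. We fix the point. For Cox's proper prior, Corollary 4.2 shows that (1.5) survives every consistent estimate of the scale.

The idea is easiest to see when $s_n=n^{-r}$. Consider the Markov chain which draws $n$ observations from the current parameter and then draws a new parameter from the posterior. If the truth were never at the top of its posterior, each step would raise $\psi$ by order $s_n$ with probability at least some $\eta>0$. Hence $q$ steps would raise it by order $qs_n$ with probability $\eta^q$. But outside an event of much smaller probability, $q$ steps hardly change the sampling law of a statistic based on $n/(Cq^2)$ observations. At that sample size the posterior has width of order $q^{2r}s_n$, which is much less than $qs_n$. So the final parameter lies at the top of its posterior after all.

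This chain was used by Eaton (1992) to study admissibility. Our bound on its displacement is in the spirit of Carne (1985) and Varopoulos (1985), and its proof borrows the forward and backward decomposition of Lyons and Zheng (1988).

Section 2 proves the general theorem, in a form that also covers white noise and fixed designs. Section 3 treats wavelet priors and Section 4 treats Cox's prior. Section 5 examines the hypotheses by means of examples.

## 2. The abstract Bayes model.

Let $\Theta$ be a standard Borel space with prior $\Pi$, let $\psi\colon\Theta\to\mathbb R$ be Borel, and let $X_n$, $n\ge1$, be observations in standard Borel spaces whose laws depend measurably on $\theta$. Let $\theta_n'$ be a draw from the posterior, conditionally independent of $\theta$ given $X_n$, and put $\psi_n'=\psi(\theta_n')$. We often use the fact that $(\theta,X_n)$ and $(\theta_n',X_n)$ have the same law. The basic quantity is

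$$u_n(\theta)=P_\theta[\psi_n'\ge\psi(\theta)],$$

the expected posterior mass at or above the truth. The following two assumptions are in force throughout this section.

**ASSUMPTION A.** For every Borel set $A$, $P[\theta\in A,\ \theta_n'\notin A]\to0$.

**ASSUMPTION B.** For every integer $K$ one can compute variables $W_1,\dots,W_K$ from $X_{Kk}$, by a possibly randomized rule not involving $\theta$, with the following property. The total variation distance $\tau_k(\theta)$ between their joint $P_\theta$ law and that of $K$ independent copies of $X_k$ tends to 0 in $\Pi$-probability as $k\to\infty$.

**LEMMA 2.1.** *Suppose that Borel functions $g_1,g_2,\dots$ separate the points of $\Theta$ and that each $g_i(\theta)$ can be estimated consistently under $P$. Then Assumption A holds. Both assumptions hold in the model* (1.1).

PROOF. A consistent estimator of $g_i(\theta)$ is also one of $g_i(\theta_n')$, so $g_i(\theta)-g_i(\theta_n')\to0$ in probability. Hence $E|\phi(\theta)-\phi(\theta_n')|\to0$ when $\phi$ is a bounded Lipschitz function of finitely many $g_i$. A countable separating family generates the Borel $\sigma$-field, so such $\phi$ are dense in $L_1(\Pi)$, and the convergence extends to $\phi=1_A$. In (1.1), take $g_i(\theta)=P_\theta[Z_1\in E_i]$, where $\{E_i\}$ is a countable generating algebra, and obtain the $W$'s by cutting the sample into blocks. □

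We next say what it means for a posterior to shrink more slowly than $n^{-1/2}$. Whenever $X_k$ and $X_{Kk}$ enter the same probability below, they are taken to be independent given $\theta$.

**DEFINITION.** The posterior is *slow* on a Borel set $A_0$ if for every $\varepsilon>0$ there are statistics $R_n=R_n(X_n)\in[0,\infty)$ with two properties. First,

$$\limsup_{n\to\infty}P\big[\theta\in A_0,\ |\psi_n'-\psi|>R_n\big]\le\varepsilon.\tag{2.1}$$

Second, for all $M,\gamma>0$ there are an integer $K\ge M^2$ and a Borel set $A_1\subseteq A_0$ with $\Pi(A_0\setminus A_1)\le\gamma$ such that

$$\liminf_{k\to\infty}\Pi\Big\{\theta\in A_1\colon P_\theta\big[|\psi_{Kk}'-\psi|\le MK^{-1/2}R_k\big]>\gamma\Big\}=0.\tag{2.2}$$

It is *slow at all scales* if this holds with $\lim$ in place of $\liminf$.

Thus $R_k$ is a radius that is adequate for $k$ observations, and with $K$ times as many observations the posterior has little mass within $O(K^{-1/2})R_k$ of the truth. Recall that a set $N$ of integers has upper logarithmic density $\limsup_{x\to\infty}(\log x)^{-1}\sum_{n\in N,\,n\le x}1/n$.

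**THEOREM 2.2.** *Let $U_n$ be statistics such that, for some $\alpha>0$,*

$$P\big[\Pi(\psi\ge U_n\mid X_n)<\alpha\big]\to0,\tag{2.3}$$

*and put $c_n(\theta)=P_\theta[\psi(\theta)\le U_n]$.*

(a) *If the posterior is slow on $A_0$, then for almost every $\theta\in A_0$,*

$$\liminf_{n\to\infty}u_n(\theta)=\liminf_{n\to\infty}c_n(\theta)=0.$$

(b) *If it is slow at all scales on $A_0$, then for almost every $\theta\in A_0$ and every $\delta>0$, the sets $\{n\colon u_n(\theta)<\delta\}$ and $\{n\colon c_n(\theta)<\delta\}$ have positive upper logarithmic density.*

REMARKS. When $\psi(\theta)\in I_n$, the posterior mass at or above $\psi(\theta)$ is at least $\alpha/2$. So the coverage of $I_n$ is at most $2u_n(\theta)/\alpha$, and (a) gives (1.5) for all levels at once. The definition of slowness is unchanged when $\psi$ is replaced by $-\psi$, so the same conclusions hold for the lower tail. Condition (2.3) allows approximate quantiles, and requires no rate of approximation.

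PROOF OF THEOREM 2.2. Fix a Borel set $A\subseteq A_0$ with $\pi=\Pi(A)>0$, and fix $\eta\in(0,1/5)$. Put

$$D_n=\{\theta\in A\colon u_n(\theta)<5\eta\}.$$

The main task is to find $K$ such that

$$\limsup_{k\to\infty}\big[\Pi(D_k)+\Pi(D_{Kk})\big]>0,\tag{2.4}$$

with $\liminf$ in place of $\limsup$ under the hypothesis of (b).

*Choice of constants.* Take the statistics $R_n$ that belong to $\varepsilon=\eta\pi/8$. Choose $M$ so that

$$16\exp(-M^2\eta^2/16)\le\eta\pi/4.\tag{2.5}$$

Take $K$ and $A_1$ as in the definition, with $\gamma=\min(\eta^2,\pi/4)$. Put $A'=A\cap A_1$, so that $\Pi(A')\ge3\pi/4$. Let $q=\lceil K^{1/2}/M\rceil$. Since $K\ge M^2$,

$$1\le qMK^{-1/2}\le2.\tag{2.6}$$

These constants now remain fixed. We write $n=Kk$ and let $k\to\infty$. Define

$$E_k=\Big\{\theta\in A'\colon P_\theta\big[|\psi_n'-\psi|\le MK^{-1/2}R_k\big]>\eta^2\Big\},$$

$$S_k=\Big\{\theta\in A'\colon P_\theta\big[|\psi_k'-\psi|>R_k\big]\le\eta\Big\},$$

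and $N_k=D_k\cup D_n\cup E_k$. By (2.1) and Markov's inequality, $\Pi(A'\setminus S_k)\le\pi/8+o(1)$. Hence $\Pi(S_k)\ge\pi/2$ for large $k$.

For $0<v<1$ let $\rho_v(\theta)=\sup\{x\colon P_\theta[R_k\ge x]\ge v\}$. This is finite and nonnegative, and

$$P_\theta[R_k>\rho_v(\theta)]\le v\le P_\theta[R_k\ge\rho_v(\theta)].$$

It follows that

$$P_\theta\big[\psi_k'>\psi(\theta)+\rho_{2\eta}(\theta)\big]\le3\eta,\qquad\theta\in S_k.\tag{2.7}$$

If $\theta\in A'\setminus E_k$, the independence of $R_k$ and $\psi_n'$ under $P_\theta$ gives $P_\theta[|\psi_n'-\psi|\le MK^{-1/2}\rho_\eta(\theta)]\le\eta$. If also $\theta\notin D_n$, then $u_n(\theta)\ge5\eta$. Therefore

$$P_\theta\big[\psi_n'>\psi(\theta)+MK^{-1/2}\rho_\eta(\theta)\big]\ge\eta,\qquad\theta\in A'\setminus N_k.\tag{2.8}$$

*A rising path.* Construct a Markov chain

$$\theta_0,\ X^{(1)},\ \theta_1,\ \dots,\ X^{(q)},\ \theta_q\tag{2.9}$$

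as follows. Draw $\theta_0$ from $\Pi$. Draw $X^{(i)}$ from the law of $X_n$ under $\theta_{i-1}$, and draw $\theta_i$ from the posterior given $X^{(i)}$. Every $\theta_i$ has law $\Pi$.

Let $\Omega_j$ be the event that $\theta_0\in S_k$, that $\theta_0,\dots,\theta_j$ all lie in $A'\setminus N_k$, and that

$$\psi(\theta_i)>\psi(\theta_{i-1})+MK^{-1/2}\rho_\eta(\theta_{i-1}),\qquad1\le i\le j.\tag{2.10}$$

For large $k$ we have $P[\Omega_0]\ge\pi/2-\Pi(N_k)$. By (2.8) and the Markov property,

$$P[\Omega_j]\ge\eta P[\Omega_{j-1}]-P[\theta_{j-1}\in A',\ \theta_j\notin A']-\Pi(N_k).$$

The middle term on the right tends to 0 by Assumption A. Hence

$$P[\Omega_q]\ge\eta^q\pi/2-(q+1)\Pi(N_k)-o(1).\tag{2.11}$$

*The same path seen with $k$ observations.* Let $G_\theta$ and $H_\theta$ be the distribution functions of $\psi_k'$ and $R_k$ under $P_\theta$. Let $\Gamma$ be the event that

$$\|G_{\theta_i}-G_{\theta_0}\|_\infty\le\eta\quad\text{and}\quad\|H_{\theta_i}-H_{\theta_0}\|_\infty\le\eta,\qquad1\le i\le q.$$

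We claim that $\Omega_q\cap\Gamma$ is empty. On $\Gamma$,

$$P_{\theta_i}[R_k\ge\rho_{2\eta}(\theta_0)]\ge2\eta-\eta,$$

so $\rho_\eta(\theta_i)\ge\rho_{2\eta}(\theta_0)$ for $0\le i\le q$. If $\Omega_q$ also occurs, summing (2.10) and using (2.6) gives

$$\psi(\theta_q)>\psi(\theta_0)+\rho_{2\eta}(\theta_0).$$

Then (2.7) yields

$$u_k(\theta_q)=1-G_{\theta_q}\big(\psi(\theta_q)-\big)\le1-G_{\theta_0}\big(\psi(\theta_q)-\big)+\eta\le4\eta.$$

So $\theta_q\in D_k$, which $\Omega_q$ excludes. This proves the claim.

Apply Lemma 2.3 below to the two statistics $\psi_k'$ and $R_k$. Since $K\ge q^2M^2/4$ by (2.6), it gives, with (2.5),

$$\limsup_kP[\Omega_q]\le4\cdot4^qe^{-K\eta^2/(4q)}\le\big(16e^{-M^2\eta^2/16}\big)^q\le\eta^q\pi/4.$$

Comparison with (2.11) shows that

$$\liminf_{k\to\infty}\Pi(N_k)\ge\frac{\eta^q\pi}{4(q+1)}.\tag{2.12}$$

By (2.2), $\Pi(E_k)\to0$ along a subsequence, and along all $k$ in case (b). This proves (2.4) in both forms.

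*Almost sure statements.* Put $e_n(\theta)=P_\theta[\Pi(\psi\ge U_n\mid X_n)<\alpha]$. Then $u_n\ge\alpha(c_n-e_n)$, and $e_n\to0$ in $\Pi$-probability. Given $\delta\in(0,1)$, take $5\eta=\alpha\delta/2$ and put $C_n=\{\theta\in A\colon c_n(\theta)<\delta\}$. Then $D_n\subseteq C_n\cup\{e_n>\delta/2\}$, so (2.4) holds with $C$ in place of $D$, for every $A\subseteq A_0$ of positive measure.

For (a), let $A=\{\theta\in A_0\colon\liminf c_n(\theta)>\delta\}$. Then $\Pi(C_n)\to0$, so $A$ must be null.

For (b), let $A$ be the set of $\theta\in A_0$ for which $\{n\colon c_n(\theta)<\delta\}$ has logarithmic density zero. By dominated convergence,

$$\sum_{k\le x/K}\frac{\Pi(C_k)+\Pi(C_{Kk})}k\le(1+K)\sum_{n\le x}\frac{\Pi(C_n)}n=o(\log x)$$

for every $K$. If $\Pi(A)>0$, this contradicts the $\liminf$ form of (2.4).

Now let $\delta\to0$ through a countable set. The statements about $u_n$ follow in the same way, using $D_n$ itself. □

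**LEMMA 2.3.** *Fix $K$, $q$ and $\eta>0$. Let $V_k$ be a real, possibly randomized, statistic of $X_k$, with distribution function $F_\theta$ under $P_\theta$. Then the chain* (2.9) *with $n=Kk$ satisfies*

$$\limsup_{k\to\infty}P\Big[\max_{i\le q}\|F_{\theta_i}-F_{\theta_0}\|_\infty>\eta\Big]\le2\cdot4^q\exp\Big(-\frac{K\eta^2}{4q}\Big).$$

PROOF. Split $X^{(i)}$ into $K$ pieces as in Assumption B and evaluate $V_k$ on each piece, using independent randomization throughout. Let $\hat F_i$ be the empirical distribution function of the $K$ values, and put

$$d_i=\|\hat F_i-F_{\theta_{i-1}}\|_\infty,\qquad\bar d_i=\|\hat F_i-F_{\theta_i}\|_\infty.$$

The maximum in the lemma is at most $\sum d_i+\sum\bar d_i$. Both $(\theta_{i-1},X^{(i)})$ and $(\theta_i,X^{(i)})$ have the law of $(\theta,X_n)$, so the chain (2.9) has the same law when read backward. Hence $\sum d_i$ and $\sum\bar d_i$ have the same law, and it suffices to bound $P[\sum d_i>\eta/2]$.

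For an i.i.d. sample of size $K$, the supremum distance $d$ between the empirical and true distribution functions satisfies $P[d>x]\le2e^{-2Kx^2}$ [Massart (1990)]. So $Ee^{Kd^2}\le1+\int_1^\infty2y^{-2}\,dy=3$. Since $d_i\le1$, it follows that

$$E\big[e^{Kd_i^2}\ \big|\ \theta_0,\dots,\theta_{i-1},d_1,\dots,d_{i-1}\big]\le3+e^K\tau_k(\theta_{i-1}).$$

Let $\chi_i$ be the indicator that $\tau_k(\theta_{i-1})\le e^{-K}$. Successive conditioning gives $E\prod_i\chi_ie^{Kd_i^2}\le4^q$, and $\prod_i\chi_i=1$ with probability tending to 1. Finally, $\sum d_i>\eta/2$ implies $\sum d_i^2>\eta^2/(4q)$. Markov's inequality completes the proof. □

**COROLLARY 2.4.** *Let $s_n$ be an exact rate, in the sense of* (1.2) *and* (1.3). *If*

$$\limsup_{K\to\infty}\ \limsup_{k\to\infty}\ K^{1/2}s_{Kk}/s_k=\infty,\tag{2.13}$$

*then the posterior is slow on $\Theta$, and* (1.5) *holds almost surely. Condition* (2.13) *holds if $s_n$ is nonincreasing and satisfies* (1.4). *If $s_n$ is regularly varying with index greater than $-1/2$, the posterior is slow at all scales.*

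PROOF. By (1.2), $R_n=M_0s_n$ satisfies (2.1) when $M_0$ is large. Given $M$ and $\gamma$, use (1.3) to choose $c>0$ and a set $A_1$ with $\Pi(A_1)\ge1-\gamma$ on which $\limsup_nP_\theta[|\psi_n'-\psi|\le cs_n]<\gamma$. By (2.13) there is $K\ge M^2$ such that $MM_0K^{-1/2}s_k\le cs_{Kk}$ for infinitely many $k$. This gives (2.2). In the regularly varying case, $K$ can be chosen so that the last inequality holds for all large $k$.

Suppose that $s_n$ is nonincreasing and (2.13) fails. For any $r'\in(0,1/2)$ there is then $K\ge2$ with $s_{Kk}\le K^{-r'}s_k$ for all large $k$. Iteration and monotonicity give $s_n=O(n^{-r'})$, so (1.4) fails. □

If an estimator $T_n$ satisfies $T_n-\psi=O_P(s_n)$, then $T_n-\psi_n'$ has the same law and (1.2) follows. This justifies the remark made after (1.3). The next result makes no assumption about rates. Let $\ell_n(\alpha)$ be the length of $I_n$.

**COROLLARY 2.5.** *For almost every $\theta$, either* (1.5) *holds or there are $\alpha$ and $M$ such that*

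$$\limsup_{K\to\infty}\ \limsup_{k\to\infty}P_\theta\big[|\psi_{Kk}'-\psi|\le MK^{-1/2}\ell_k(\alpha)\big]>0.\tag{2.14}$$

*In particular,* (1.5) *holds at almost every $\theta$ having the following property: for some regularly varying sequence $s_n$ of index greater than $-1/2$, which may depend on $\theta$,* (1.3) *holds and $\ell_n(\alpha)=O_{P_\theta}(s_n)$ for every $\alpha$.*

PROOF. Let $A_0$ be the Borel set on which the left side of (2.14) vanishes for all rational $\alpha$ and $M$. For rational $\alpha\le\varepsilon/2$, the choice $R_n=\ell_n(\alpha)$ satisfies (2.1), since each of $\psi$ and $\psi_n'$ lies in $I_n$ with $P$-probability at least $1-\alpha$.

Given $M$ and $\gamma$, let $A_1$ be the part of $A_0$ where the inner $\limsup$ in (2.14) is less than $\gamma$. For large $K$ we have $\Pi(A_0\setminus A_1)\le\gamma$, and (2.2) holds. So Theorem 2.2 applies on $A_0$. A parameter with the stated property lies in $A_0$, because $\lim_kK^{-1/2}s_k/s_{Kk}$ tends to 0 as $K\to\infty$. □

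For applications it is convenient to have a criterion that requires almost no analysis of the posterior. It asks for one good estimator and one direction in which the posterior is not too sharply curved.

**PROPOSITION 2.6.** *Let $s_n(\theta)=n^{-r(\theta)}$, where $r$ is Borel and $0\le r(\theta)\le r_0<1/2$ on $A_0$. Suppose the following.*

(i) *There are statistics $T_n$ and $\hat r_n$ such that, on the event $\{\theta\in A_0\}$, $T_n-\psi=O_P(s_n(\theta))$ and $\hat r_n-r(\theta)=o_P(1/\log n)$.*

(ii) *For each large $n$, $\theta$ can be written as a function $\theta(\zeta,\xi)$ of a random element $\zeta$ and a real variable $\xi$, where $r(\theta)$ is a function of $\zeta$ and $\psi=\psi^\circ(\zeta)+\omega(\zeta)\xi$. Given $(\zeta,X_n)$, the variable $\xi$ has a density $f$. There is a constant $\kappa>0$, not depending on $n$, such that whenever $\theta(\zeta,x)\in A_0$,*

$$|\omega(\zeta)|\ge\kappa s_n(\theta),\qquad f(x+y)f(x-y)\ge\kappa^2f(x)^2\quad\text{for }|y|\le1.$$

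*Then the posterior is slow at all scales on $A_0$.*

PROOF. If $\theta(\zeta,x)\in A_0$, then $f(x+y)+f(x-y)\ge2\kappa f(x)$. Integrating over $0\le y\le1$ gives $f(x)\le1/(2\kappa)$. Given $\zeta$, the conditions $\theta\in A_0$ and $|\psi-z|\le cs_n(\theta)$ confine $\xi$ to an interval of length at most $2c/\kappa$. Hence, almost surely,

$$\Pi\big(\theta\in A_0,\ |\psi-z|\le cs_n(\theta)\ \big|\ X_n\big)\le c/\kappa^2\qquad\text{for all }z\in\mathbb R,\ c>0.\tag{2.15}$$

We now work on the event $\{\theta\in A_0\}$. By Assumption A, $\theta_n'\in A_0$ apart from an event of vanishing probability. Also, (i) holds with $\theta_n'$ in place of $\theta$. So the ratios among $s_n(\theta)$, $s_n(\theta_n')$ and $n^{-\hat r_n}$ tend to 1 in probability, and $\psi_n'-\psi=O_P(n^{-\hat r_n})$. Thus $R_n=M_0n^{-\hat r_n}$ satisfies (2.1) when $M_0$ is large.

For fixed $K$ we have $R_k\le2M_0K^{r_0}s_{Kk}(\theta_{Kk}')$, again apart from an event of vanishing probability. Applying (2.15) to the draw $\theta_{Kk}'$, with $z=\psi(\theta)$, gives

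$$P_\theta\big[|\psi_{Kk}'-\psi|\le MK^{-1/2}R_k\big]\le2MM_0\kappa^{-2}K^{r_0-1/2}+e_k(\theta),$$

where $e_k\ge0$ and $\int_{A_0}e_k\,d\Pi\to0$. Take $K$ large and $A_1=A_0$. □

## 3. Series priors in continuous time.

Here the observation is a signal in white noise,

$$dY_n(x)=\beta(x)\,dx+\sigma n^{-1/2}\,dW(x),\qquad0\le x\le1,\tag{3.1}$$

with $\sigma$ known, and $\psi=\beta(t)$ for a fixed $t$. Let $\{e_{jl}\}$ be an orthonormal basis having between $2^j$ and $2^{j+1}$ members at level $j\ge0$. We assume that for some integer $C_0$:

- at each level, at most $C_0$ of the numbers $e_{jl}(t)$ are nonzero, and $|e_{jl}(t)|\le C_02^{j/2}$;
- any $C_0$ consecutive levels contain a pair $(j,l)$ with $|e_{jl}(t)|\ge2^{j/2}/C_0$.

The Haar basis has both properties at every $t$. So do the periodized Daubechies bases. For these, the kernel of the projection onto levels $j\le J$, with one argument fixed at $t$, has integral 1 and support of length $O(2^{-J})$. By Cauchy–Schwarz, $\sum_{j\le J}\sum_le_{jl}(t)^2\ge c2^J$, and the second property then follows from the first.

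We identify $\theta$ with the coefficient sequence $(\beta_{jl})$, and the data with $Y_{jl}=\beta_{jl}+\sigma n^{-1/2}\varepsilon_{jl}$, where the $\varepsilon_{jl}$ are i.i.d. $N(0,1)$. The prior is

$$\beta_{jl}=b\,2^{-j(a+1/2)}\xi_{jl},\qquad a,b>0,\tag{3.2}$$

where the $\xi_{jl}$ are i.i.d. and $E|\xi_{jl}|^\nu<\infty$ for some $\nu\in(0,1]$. The series $\psi=\sum\beta_{jl}e_{jl}(t)$ then converges almost surely. Put

$$r=a/(2a+1),\qquad s_n=n^{-r},\qquad J=\lfloor(\log_2n)/(2a+1)\rfloor.$$

Assumption A follows from Lemma 2.1, applied to the coordinates. Assumption B holds with $\tau_k=0$. Indeed, $Y_{Kk}$ has the law of the average of $K$ independent copies of $Y_k$, and the law of the copies given their average does not involve $\theta$.

Let $T_n(i)=\sum_{j\le i}\sum_lY_{jl}e_{jl}(t)$. Given $(a,b)$, its noise has variance $O(2^i/n)$, and the omitted part of $\psi$ has $\nu$th absolute moment $O(2^{-ia\nu})$. Therefore

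$$\max_{|i-J|\le1}|T_n(i)-\psi|=O_P(s_n).\tag{3.3}$$

**THEOREM 3.1.** *Let $(a,b)$ have any distribution on $(0,\infty)^2$, independent of the $\xi_{jl}$. Suppose that $\xi_{jl}$ has a positive density $p$ such that, for some $\kappa_0>0$,*

$$p(x+y)p(x-y)\ge\kappa_0p(x)^2,\qquad x\in\mathbb R,\ |y|\le1.\tag{3.4}$$

*Then* (1.5) *and the conclusions of Theorem* 2.2(a) *and* (b) *hold for almost every $\theta$.*

REMARK. Condition (3.4) holds for the normal density and whenever $\log p$ is Lipschitz. So the theorem covers Laplace, logistic, Student and Cauchy coefficients, with both the scale and the smoothness learned from the data.

PROOF OF THEOREM 3.1. The variable $|\xi_{jl}|$ has a unique median, which is positive. The sample median of the $|\beta_{jl}|$ at level $j$, divided by $b2^{-j(a+1/2)}$, converges to it almost surely, by Massart's inequality and the Borel–Cantelli lemma. So $a$ and $b$ agree almost surely with Borel functions of $\theta$ that are unaffected by any one coordinate. It suffices to check Proposition 2.6 on $A_0=\{a\le N,\ 1/N\le b\le N\}$ for each integer $N$.

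For (i), let $\hat m_j$ be the sample median of the $|Y_{jl}|$ at level $j$, and put $i=\lfloor(\log_2n)/(4N+4)\rfloor$. At levels $j=i$ and $j=2i$ the largest noise term is $O_P(n^{-1/2}(\log n)^{1/2})$, while on $A_0$ we have $2^{-j(a+1/2)}\ge n^{-(2N+1)/(4N+4)}$. The noise is therefore negligible, and $\hat m_i/\hat m_{2i}=2^{i(a+1/2)}(1+o_P(1))$. Hence

$$\hat a=\max\big\{0,\ i^{-1}\log_2(\hat m_i/\hat m_{2i})-1/2\big\}=a+o_P(1/\log n).$$

Define $\hat r_n$ and $\hat J$ by substituting $\hat a$ for $a$. Then $\hat r_n$ has the required accuracy, and $|\hat J-J|\le1$ apart from an event of vanishing probability. By (3.3) we may take $T_n=T_n(\hat J)$.

For (ii), choose a pair $(j,l)$, depending on $a$ and $n$, with $J<j\le J+C_0$ and $|e_{jl}(t)|\ge2^{j/2}/C_0$. Let $\xi=\xi_{jl}$, and let $\zeta$ consist of $a$, $b$ and the remaining $\xi$'s. On $A_0$,

$$|\omega(\zeta)|=b2^{-j(a+1/2)}|e_{jl}(t)|\ge2^{-NC_0}s_n/(NC_0).$$

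The conditional density of $\xi$ is

$$f(x)\propto p(x)\exp\Big\{-\frac n{2\sigma^2}\big(Y_{jl}-b2^{-j(a+1/2)}x\big)^2\Big\}.$$

Since $nb^22^{-j(2a+1)}\le N^2$ on $A_0$, we have $f(x+y)f(x-y)\ge\kappa_0e^{-N^2/\sigma^2}f(x)^2$ for $|y|\le1$. □

With unbounded coefficients one might attribute the failure to an occasional very large coefficient. The next result excludes that explanation.

**THEOREM 3.2.** *In* (3.2), *let $a$ and $b$ be fixed and let $\xi_{jl}$ be bounded and nondegenerate. Then* (1.5) *and the conclusions of Theorem* 2.2(a) *and* (b) *hold for almost every $\theta$. Yet for each $\alpha$ there is a constant $C$ such that $T_n(J)\pm Cs_n$ has coverage at least $1-\alpha$ for every $n$ and every $\theta$ in the support of the prior.*

PROOF. The bias and standard deviation of $T_n(J)$ are $O(s_n)$ uniformly on the support. This gives the last assertion and (1.2). By Corollary 2.4 it remains to prove (1.3).

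Let $\mathcal J$ be the set of pairs with $j>J$ and $e_{jl}(t)\ne0$, and put $S=\sum_{\mathcal J}\beta_{jl}e_{jl}(t)$. Write $Q(V,\lambda)=\sup_zP[z\le V\le z+\lambda]$. The Kolmogorov–Rogozin inequality [Rogozin (1961)] states that, for independent summands,

$$Q\Big(\sum V_i,\lambda\Big)\le C\Big(\sum\big[1-Q(V_i,\lambda)\big]\Big)^{-1/2}.$$

For each $N$, the levels $J+1,\dots,J+NC_0$ supply $N$ terms of $S$ in which the coefficient of $\xi_{jl}$ is at least $c_Ns_n$ in absolute value, where $c_N>0$ does not depend on $n$. Choose $\lambda_0>0$ with $Q(\xi_{jl},\lambda_0)<1$. Under the prior we then have $Q(S,\lambda_0c_Ns_n)\le CN^{-1/2}$.

Put $\lambda_j=n^{1/2}b2^{-j(a+1/2)}/\sigma$ for $j>J$, so that $\lambda_j\le C2^{-(j-J)/2}$. The posterior is a product measure. Its marginal for $(\xi_{jl})_{\mathcal J}$ has a density with respect to the prior proportional to

$$\exp\sum_{\mathcal J}\big[\lambda_j(\lambda_j\xi_{jl}+\varepsilon_{jl})x_{jl}-\lambda_j^2x_{jl}^2/2\big],$$

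where the $\xi_{jl}$ are the true values. The exponent is bounded in absolute value by $V=C\sum_{\mathcal J}\lambda_j(1+|\varepsilon_{jl}|)$, so the density is at most $e^{2V}$. The mean of $V$ is bounded uniformly in $n$ and $\theta$. Since $S$ and $\psi-S$ are independent under the posterior,

$$P_\theta\big[|\psi_n'-\psi|\le\lambda_0c_Ns_n/2\big]\le E\min\big\{1,\ Ce^{2V}N^{-1/2}\big\}.$$

The right side tends to 0 as $N\to\infty$, uniformly in $n$. □

## 4. Spline priors in discrete time.

We now return to the prior of Cox (1993). Let $m\ge2$ and let $L$ be a constant coefficient differential operator of order $m$. Let $\beta_0$ be the centered Gaussian process on $[0,1]$ for which $L\beta_0$ is white noise, with nondegenerate Gaussian boundary values as in his equation (1.2). Put

$$\beta=b\beta_0,\tag{4.1}$$

where $b>0$ is independent of $\beta_0$ and has an arbitrary distribution, possibly degenerate. The leading coefficient of $L$ can be absorbed into $b$, and we take it to be 1.

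Only two facts about $\beta_0$ are needed. Its paths lie in $C^{m-1}[0,1]$, and $D^{m-1}\beta_0$ is a Brownian motion plus a continuously differentiable function, as one sees by integrating the equation once. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $W_2^m$, with an equivalent norm [Cox (1993), Section 3].

The observations $Y_1,\dots,Y_n$ are independent given $\beta$, and $Y_i$ has density

$$\exp\{y\beta(i/n)-\Lambda(\beta(i/n))\}\tag{4.2}$$

with respect to a fixed nondegenerate measure, where $\Lambda$ is finite on $\mathbb R$. This includes logistic and Poisson regression. After the responses are divided by $\sigma^2$, it also includes regression with $N(0,\sigma^2)$ errors and known $\sigma$.

**THEOREM 4.1.** *Let $\psi=\beta(t)$ with $0<t<1$. Under the prior* (4.1), *in either of the models* (4.2) *and* (3.1), *statement* (1.5) *and the conclusions of Theorem* 2.2(a) *and* (b) *hold for almost every $\beta$.*

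REMARK. For known $b$ in the model (3.1), this contains the pointwise analog of Corollary 3.3 of Cox (1993), which is conjectured in his Section 5. He reports unpublished results for the periodic case. He proposed to deduce the statement from a law of the iterated logarithm, the obstacle being the behavior of the eigenfunctions at $t$. We do not prove or use that law.

PROOF OF THEOREM 4.1. We treat (4.2). The argument for (3.1) is the same with sums replaced by integrals, and Assumption B for that model was checked in Section 3. Put

$$h=n^{-1/(2m)},\qquad s_n=h^{m-1/2}=(nh)^{-1/2},$$

so that $r=1/2-1/(4m)$.

For Assumption B, split the $Kk$ observations according to their index modulo $K$. In each piece the $j$th design point is within $1/k$ of $j/k$. As $\beta$ is Lipschitz, the Kullback–Leibler divergence between the law of a piece and that of $X_k$ is $O(1/k)$ for each $\beta$. The pieces are independent, so $\tau_k(\beta)\to0$ by Pinsker's inequality.

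Next we construct $T_n$. Let $w$ be smooth and supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,m-1$. The mean function is $\mu=\Lambda'\circ\beta$, and we estimate $\mu(t)$ by

$$\hat\mu=(nh)^{-1}\sum_iY_i\,w\big((i/n-t)/h\big).$$

Given $\beta$, its variance is $O(1/(nh))$, and its mean is $\int w(x)\mu(t+hx)\,dx+O(1/(nh))$. By Taylor's theorem, the integral differs from $\mu(t)$ by at most a constant times

$$h^{m-1}\sup_{|x|\le h}\big|D^{m-1}\mu(t+x)-D^{m-1}\mu(t)\big|.$$

Now $D^{m-1}\mu$ equals $\Lambda''(\beta)D^{m-1}\beta$ plus a continuously differentiable function. So the supremum is $O_P(h^{1/2})$ by Brownian scaling, and $\hat\mu-\mu(t)=O_P(s_n)$.

Put $T_n=(\Lambda')^{-1}(\hat\mu)$ when this is defined, and $T_n=0$ otherwise. Since $\Lambda''>0$, we have $T_n-\beta(t)=O_P(s_n)$. This is (i) of Proposition 2.6, with $\hat r_n=r$. The same estimators at rational points give Assumption A, by Lemma 2.1.

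The quadratic variation of $D^{m-1}\beta$ is $b^2$, so $b$ is almost surely a function of $\beta$. It remains to check (ii) on

$$A_0=\{1/N\le b\le N,\ \|\beta\|_\infty\le N\}$$

for each integer $N$. Let $w_0$ be smooth and supported in $[-1,1]$, with $w_0(0)=1$. Let $g$ be the positive multiple of $w_0((\cdot-t)/h)$ that has norm 1 in $\mathcal H$. For small $h$ the Sobolev norm of $w_0((\cdot-t)/h)$ is of exact order $h^{1/2-m}$, so both $g(t)$ and $\|g\|_\infty$ are of exact order $s_n$.

Let $\xi$ be the measurable linear functional of $\beta_0$ associated with $g$. It is standard normal and independent of $\zeta=(b,\ \beta_0-\xi g)$. We have $\omega(\zeta)=bg(t)$, which is of exact order $s_n$ on $A_0$. Let $\beta\in A_0$ correspond to $(\zeta,x)$, and write $\beta_i=\beta(i/n)$ and $g_i=g(i/n)$. For $|y|\le1$ and large $n$,

$$\begin{aligned}\log\frac{f(x+y)f(x-y)}{f(x)^2}&=-y^2-\sum_i\big[\Lambda(\beta_i+ybg_i)+\Lambda(\beta_i-ybg_i)-2\Lambda(\beta_i)\big]\\&\ge-1-N^2(2nh+1)\|g\|_\infty^2\sup_{|z|\le N+1}\Lambda''(z).\end{aligned}$$

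The last expression is bounded below, because $nhs_n^2=1$. □

In practice the scale is often estimated and then treated as known. For Gaussian errors, let $\hat\psi_n(b)$ and $v_n(b)$ be the posterior mean and variance of $\beta(t)$ computed with a fixed scale $b$.

**COROLLARY 4.2.** *Suppose that the errors are Gaussian, in discrete or continuous time, that $0<t<1$, and that $\beta=b_0\beta_0$ for a constant $b_0>0$. Let $\hat b_n$ be any estimator converging to $b_0$ in $P$-probability, and let $z>0$ be any constant. Then for almost every $\beta$ and every $\delta>0$, the coverage of*

$$\hat\psi_n(\hat b_n)\pm z\,v_n(\hat b_n)^{1/2}$$

*is less than $\delta$ on a set of $n$ of positive upper logarithmic density.*

PROOF. Use the singular value decomposition in Lemmas 2.2 and 2.3 of Cox (1993). For each $n$ it reduces the model with scale $b$ to

$$Y_i=b\lambda_i\xi_i+\varepsilon_i,\qquad\beta(t)=b\sum_id_i\xi_i,$$

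where the $\xi_i$ and $\varepsilon_i$ are i.i.d. $N(0,1)$, and the square summable sequences $\lambda_i$ and $d_i$ do not depend on $b$. Thus

$$\hat\psi_n(b)=\sum_i\frac{d_ib^2\lambda_iY_i}{1+b^2\lambda_i^2},\qquad v_n(b)=\sum_i\frac{d_i^2b^2}{1+b^2\lambda_i^2}.$$

The ratio $v_n(b)/v_n(b_0)$ lies between 1 and $b^2/b_0^2$. For $b_0/2\le b\le2b_0$,

$$E\Big(\frac{\partial\hat\psi_n}{\partial b}\Big)^2=\sum_i\frac{4d_i^2b^2\lambda_i^2(1+b_0^2\lambda_i^2)}{(1+b^2\lambda_i^2)^4}\le Cv_n(b_0),$$

where $C$ depends only on $b_0$. Integrating the derivative gives, for $\varepsilon\le b_0/2$,

$$E\sup_{|b-b_0|\le\varepsilon}\big|\hat\psi_n(b)-\hat\psi_n(b_0)\big|\le2\varepsilon\big(Cv_n(b_0)\big)^{1/2}.$$

So the upper endpoint of the interval is $U_n=\hat\psi_n(b_0)+(z+o_P(1))v_n(b_0)^{1/2}$. Under the prior with scale $b_0$, the posterior mass above $U_n$ tends in probability to $1-\Phi(z)>0$, where $\Phi$ is the standard normal distribution function. Hence (2.3) holds and Theorem 4.1 applies. □

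## 5. Concluding remarks.

In a regular finite-dimensional model, $K^{1/2}s_{Kk}/s_k=1$. A path of $q$ rising steps then gains no more than the order of the posterior width at sample size $n/q^2$, and the argument of Section 2 yields nothing, in agreement with the Bernstein–von Mises theorem. Three examples locate the limits of the result more precisely.

*It is not enough that $n^{1/2}s_n\to\infty$.* Let $Y_j=\theta_j+n^{-1/2}\varepsilon_j$, $j\ge1$, with standard normal errors and independent $\theta_j\sim N(0,2^{-j})$, and let $\psi=\sum\theta_j$. The posterior is normal, with variance

$$v_n=\sum_j(2^j+n)^{-1}\sim(\log_2n)/n.$$

The sampling variance of the posterior mean is $\sum_jn(2^j+n)^{-2}=v_n-O(1/n)$. Its bias is $-\sum_j\theta_j2^j/(2^j+n)$. Almost surely $\theta_j=O(2^{-j/2}(\log j)^{1/2})$, so the bias is $O(n^{-1/2}(\log\log n)^{1/2})$. Thus $v_n^{1/2}$ is an exact rate, and yet the coverage tends to $1-\alpha$ almost surely.

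*An exact exponent does not replace an exact rate.* Let $Z_i$ be uniform on $[\theta-1/2,\theta+1/2]$. Under the prior, let the ternary digits of $\theta\in[0,1]$ be i.i.d. with probabilities $(p,1-2p,p)$, and let $\psi(\theta)=\Pi[0,\theta]$. Choose $p>0$ so small that $d$, the entropy of a digit divided by $\log3$, is less than $1/2$.

The posterior is the prior conditioned on an interval $[\theta-V_1,\theta+V_2]$. The law of $(nV_1,nV_2)$ does not depend on $\theta$, and tends to that of two independent exponential variables. Adjacent ternary intervals of the same generation have digit strings that differ at one place and then continue with all 2's and all 0's, respectively. So their prior masses differ by a factor of at most $(1-2p)/p$. By this and the strong law of large numbers, for almost every $\theta$ the posterior of $\psi$ is uniform on an interval of length $n^{-d+o_{P_\theta}(1)}$ containing $\psi(\theta)$.

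Now fix $\theta\in(0,1)$, let $n$ be large, and choose $j$ with $3^{-j}\le1/n<3^{1-j}$. With probability bounded away from zero, both $nV_1$ and $nV_2$ lie in $[2,3]$. In that case $[\theta-V_1,\theta+V_2]$ contains a ternary interval of generation $j$ on each side of $\theta$, and meets at most 20 such intervals. The posterior mass on each side of $\theta$ is then at least a constant depending only on $p$. So for small $\alpha$ the coverage has positive lower limit at every $\theta\in(0,1)$. In particular, the second alternative of Corollary 2.5 can occur with a nonparametric exponent.

*There is no such theorem for balls.* In (3.2), fix $a$ and $b$ and let $\xi_{jl}=\pm1$ with equal probabilities. Consider the smallest closed $L_2$ ball about the posterior mean that has posterior probability at least $1-\alpha$. Changing the signs of any set of coordinates, in both $\theta$ and the data, preserves the prior, the model and the event of coverage. These sign changes act transitively on the support of the prior. So the coverage is constant on the support and equals its prior average, which is at least $1-\alpha$, for every $n$. Under this same prior, the pointwise intervals satisfy (1.5) by Theorem 3.2. Thus the failure that Cox proved for balls depends on the choice of prior, while the failure he conjectured for intervals occurs under every prior with an exact nonparametric rate.

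Two questions remain open. Theorem 2.2 requires an interval to leave posterior mass on a fixed side, and so it does not cover shortest intervals for arbitrary skewed posteriors. Also, the bound (2.12) is extremely small when $\eta$ is small. It would be of interest to know the least possible frequency of sample sizes with coverage below $\delta$, over all priors having a given exact rate.

## REFERENCES

CARNE, T. K. (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* **109** 399–405.

CASTILLO, I. and NICKL, R. (2013). Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **41** 1999–2028.

COX, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** 903–923.

DOOB, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications* 23–27. CNRS, Paris.

EATON, M. L. (1992). A statistical diptych: Admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20** 1147–1179.

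FREEDMAN, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27** 1119–1140.

HIRANO, K. and PORTER, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80** 1769–1790.

KLEIJN, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49** 182–202.

KNAPIK, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

LOW, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

LYONS, T. J. and ZHENG, W. A. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

PFANZAGL, J. (2000). On local uniformity for estimators and confidence limits. *J. Statist. Plann. Inference* **84** 27–53.

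ROGOZIN, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* **6** 94–97.

ROUSSEAU, J. and SZABÓ, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48** 2155–2179.

SNIEKERS, S. and VAN DER VAART, A. W. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* **9** 2475–2527.

SZABÓ, B., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

VAROPOULOS, N. TH. (1985). Long range estimates for Markov chains. *Bull. Sci. Math.* **109** 225–252.

WAHBA, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. Ser. B* **45** 133–150.

YANG, Y., BHATTACHARYA, A. and PATI, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
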